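# The inexact subgradient algorithm for Equilibrium Problems without pseudomonotonicity: affine counterexamples and the polyhedral case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santos and Scheimberg state that their inexact projected subgradient method converges under five assumptions which do not include pseudomonotonicity. We show that this statement fails for an affine variational inequality in $\mathbb{R}^3$. In higher dimensions, on affine variational inequalities satisfying the same assumptions, the method can follow any smooth flow without rest points on a closed manifold. We then prove that the statement is true for affine operators on polyhedra, where its paramonotonicity assumption can be replaced by a necessary and sufficient condition. For quadratic operators on polyhedra it is false again.

**Mathematical subject classification:** Primary: 90C33; Secondary: 34A60, 49J52.

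**Key words:** Equilibrium problem, Subgradient method, Affine variational inequality, Counterexample.

## 1 Introduction

Given a nonempty closed convex set $C\subseteq\mathbb{R}^n$ and a bifunction $f$ that vanishes on the diagonal and is convex in its second argument, the *Equilibrium Problem* is

$$EP(f,C)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad \forall\, y\in C. \tag{1}$$

We write $S(f,C)$ for its solutions, and $S_d(f,C)$ for the points $x^*\in C$ with $f(y,x^*)\le0$ for all $y\in C$.

Santos and Scheimberg [9] proposed a method for (1), called IPSM, which uses one subgradient and one inexact projection per iteration. Their main result, Theorem 3.8, asserts convergence under assumptions A1–A5, recalled in Section 3. These include a paramonotonicity condition A4, modelled on the cut property of [3]. In place of pseudomonotonicity they only require $S(f,C)\subseteq S_d(f,C)$.

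Our aim is to determine how far convergence survives in this generality. We obtain the following results.

* The theorem fails for an affine variational inequality on a truncated circular cone in $\mathbb{R}^3$, for all admissible stepsizes (Example 3.3). For variational inequalities with continuous operators, this dimension is the smallest possible (Proposition 4.2).
* Every smooth flow without rest points on a closed manifold is followed by IPSM on some affine variational inequality satisfying A1–A5. This happens from a relatively open set of starting points, which may depend on the stepsizes (Theorem 3.4 and Corollary 3.5).
* The theorem is true for affine operators on polyhedra, and for the convex quadratic bifunctions on polyhedra tested in [9, Example 4.3]. In this class we find the exact condition that can replace A4 (Theorem 4.6).
* It fails for a quadratic operator on a polytope in $\mathbb{R}^4$ (Example 3.6).

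Convergence of one-step methods is known for paramonotone operators [1], and for pseudomonotone bifunctions satisfying A4 and continuity assumptions [12]. The proof in [9] is also correct under pseudomonotonicity. The classical example of divergence, a plane rotation, violates A4. We know of no earlier counterexample under A1–A5.

For monotone operators, the limiting motion is isometric [4] (see [8] for a survey of the asymptotic theory). The closest result to Theorem 4.6 is that of Holding and Lestas [6], who reduce the limiting subgradient dynamics of concave-convex functions to linear equations on a face of the feasible set. Those arguments rely on nonexpansiveness of the flow, which is not available here. We use instead a regularity argument for stationary trajectories.

Section 2 contains three lemmas. Section 3 recalls the algorithm and gives the counterexamples. Section 4 proves the convergence results, and Section 5 closes with some remarks.

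## 2 Preliminaries

We denote by $P_C$ the orthogonal projection onto $C$, by $N_C(x)$ the normal cone, and by $J$ the rotation of $\mathbb{R}^2$ through a right angle. All our results concern bifunctions

$$f(x,y)=\langle F(x),y-x\rangle+\langle Q(y-x),y-x\rangle, \tag{2}$$

where $F$ is continuous and $Q$ is symmetric positive semidefinite. For these, $x\in S(f,C)$ if and only if $x\in C$ and $-F(x)\in N_C(x)$. The case $Q=0$ is the variational inequality with operator $F$.

A closed manifold is a compact smooth manifold without boundary. The use of Nash's theorem in the next lemma follows an idea of Tao [11].

**Lemma 2.1.** *Let $V$ be a smooth vector field on a closed manifold $\Sigma$. Then $\Sigma$ can be embedded in the unit sphere of some $\mathbb{R}^m$ so that, for a skew-symmetric matrix $A$,*

$$V(p)=-P_{T_p\Sigma}\,Ap\qquad\forall\,p\in\Sigma. \tag{3}$$

**Proof.** Take an embedding $\phi:\Sigma\to\mathbb{R}^r$ with induced metric $g$, and put $a=d\phi(V)$. Fix $c>\max_j\max_\Sigma|a_j|$. Let $\zeta:\Sigma\to\mathbb{C}^{2r}$ have the components

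$$\sqrt{(c\pm a_j)/2}\;e^{\pm i\phi_j},\qquad j=1,\dots,r.$$

Then $\|\zeta\|$ is constant and, in the real inner product,

$$\langle i\zeta,d\zeta\rangle=\sum_j a_j\,d\phi_j=g(V,\cdot).$$

For large $\lambda$, the form $\lambda g-\langle d\zeta,d\zeta\rangle$ is a Riemannian metric. Every closed Riemannian manifold has a smooth isometric embedding in a Euclidean space [7]; let $\psi$ be one for this metric. Replace each coordinate $\psi_l$ by $(R\cos(\psi_l/R),R\sin(\psi_l/R))$. For large $R$ this is still an isometric embedding, and it has constant norm.

The embedding $\iota=(\zeta,\psi)$ has constant norm and induces $\lambda g$. Define $A(\zeta,\psi)=(-\lambda i\zeta,0)$. For every tangent vector $Y$,

$$\langle -A\iota,d\iota(Y)\rangle=\lambda g(V,Y)=\langle d\iota(V),d\iota(Y)\rangle.$$

This is (3), and it persists when $\iota$ is divided by its norm. □

For a closed submanifold $\Sigma$ of the unit sphere, compactness gives $\kappa>0$ such that

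$$\operatorname{dist}(p'-p,T_p\Sigma)\le\kappa\|p'-p\|^2\qquad\forall\,p,p'\in\Sigma. \tag{4}$$

We will need to project onto the truncated cone

$$D=\{(u,t):0\le t\le1,\ u\in t\operatorname{conv}\Sigma\}.$$

**Lemma 2.2.** *Given $(y,a)\in\mathbb{R}^m\times\mathbb{R}$, let $p$ maximize $\langle y,\cdot\rangle$ on $\Sigma$. Put $\ell=\langle y,p\rangle$ and $\theta=\min\{1,(\ell+a)/2\}$. If*

$$\theta>0\quad\text{and}\quad \ell-\theta>2\kappa\sqrt{\|y\|^2-\ell^2}, \tag{5}$$

*then $P_D(y,a)=(\theta p,\theta)$.*

**Proof.** The vector $\nu=y-\ell p$ is orthogonal to $p$ and to $T_p\Sigma$, and $\|\nu\|^2=\|y\|^2-\ell^2$. For $p'\in\Sigma$, (4) and (5) give

$$\langle y-\theta p,p'-p\rangle\le\Big(\kappa\|\nu\|-\frac{\ell-\theta}{2}\Big)\|p'-p\|^2\le0.$$

For $t\in[0,1]$, the inner product of $(y-\theta p,a-\theta)$ with $(tp'-\theta p,t-\theta)$ is therefore

$$t\langle y-\theta p,p'-p\rangle+(t-\theta)(\ell+a-2\theta)\le0.$$

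Since $D$ is the convex hull of the points $(tp',t)$, the result follows. □

The last lemma is the key to the polyhedral case. It refines the classical argument that derives finite moments from the smoothness of a characteristic function at the origin.

**Lemma 2.3.** *Let $\sigma$ be a finite Borel measure on $\mathbb{R}$ with finite second moment, and let $b_1,b_2$ be bounded real Borel functions. Suppose that*

(i) *for all $s\in\mathbb{R}$,*

$$\int(\omega-b_2)\sin(s\omega)\,d\sigma+\int b_1\,(\cos(s\omega)-1)\,d\sigma\ge0;$$

(ii) *$\int\omega^{2j}b_1\,d\sigma=0$ for every integer $j\ge1$ with $\int\omega^{2j}d\sigma<\infty$.*

*Then all moments of $\sigma$ are finite.*

**Proof.** Call the two integrals in (i) $I(s)$ and $G(s)$. The first is odd and the second is even, so $|I(s)|\le G(s)$.

Assume that the moment of order $2j$ is finite, and for $0<s\le1$ put

$$\Psi(s)=\int\min\{|s\omega|^{2j},|s\omega|^{2j+2}\}\,d\sigma=O(s^{2j}).$$

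The positive constants $c_l$ below do not depend on $s$. Subtracting from the cosine its Taylor polynomial of degree $2j$ and using (ii), we get

$$|I(s)|\le G(s)\le c_1\Psi(s). \tag{6}$$

The sine differs from its Taylor polynomial of degree $2j-1$ by $(-1)^jr$, where

$$r(z)=\int_0^z\frac{(z-v)^{2j-2}}{(2j-2)!}(1-\cos v)\,dv.$$

The function $r$ is odd. For $z>0$ it lies between two positive multiples of $\min\{z^{2j-1},z^{2j+1}\}$. Thus

$$I(s)=\pi(s)+(-1)^j\int(\omega-b_2)\,r(s\omega)\,d\sigma,$$

where $\pi$ is a polynomial of degree at most $2j-1$. The integral is $o(s^{2j-1})$ by dominated convergence, and $I(s)=O(s^{2j})$ by (6). Hence $\pi=0$.

Where $|\omega|\ge2\|b_2\|_\infty$, the integrand is at least $\frac12|\omega|\,r(s|\omega|)$. The remaining bounded interval contributes $O(s^{2j+1})$ both to the integral and to $\Psi(s)/s$. Therefore

$$|I(s)|\ge c_2\Psi(s)/s-c_3s^{2j+1}.$$

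Together with (6), this yields $\Psi(s)\le c_4s^{2j+2}$ for small $s$. Dividing by $s^{2j+2}$ and letting $s\downarrow0$, monotone convergence gives $\int\omega^{2j+2}d\sigma\le c_4$. We conclude by induction. □

## 3 The algorithm and the counterexamples

### 3.1 The Inexact Projected Subgradient Method

The parameters of [9] satisfy $\rho_k>\rho>0$, $\beta_k>0$, $\epsilon_k,\xi_k\ge0$ and

$$\sum\frac{\beta_k}{\rho_k}=\infty,\qquad\sum\beta_k^2<\infty,\qquad\sum\frac{\beta_k\epsilon_k}{\rho_k}<\infty,\qquad\sum\xi_k<\infty. \tag{7}$$

Starting from $x^0\in C$, the method repeats two steps.

**Step 1:** Select $g^k$ with $\langle g^k,y-x^k\rangle\le f(x^k,y)+\epsilon_k$ for all $y\in\mathbb{R}^n$. Put $\alpha_k=\beta_k/\max\{\rho_k,\|g^k\|\}$.

**Step 2:** Select $x^{k+1}\in C$ with $\langle\alpha_kg^k+x^{k+1}-x^k,y-x^{k+1}\rangle\ge-\xi_k$ for all $y\in C$.

The *exact version* has $\epsilon_k=\xi_k=0$. For (2) it reads $x^{k+1}=P_C(x^k-\alpha_kF(x^k))$.

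Theorem 3.8 of [9] asserts that $\{x^k\}$ converges to a solution under the following assumptions.

**A1.** $S(f,C)\ne\emptyset$.

**A2.** $S(f,C)\subseteq S_d(f,C)$.

**A3.** $\sup_k\|g^k\|<\infty$.

**A4.** If $x^*\in S(f,C)$, $\bar x\in C$ and $f(\bar x,x^*)=f(x^*,\bar x)=0$, then $\bar x\in S(f,C)$.

**A5.** Each function $f(\cdot,y)$, $y\in C$, is upper semicontinuous.

Our A3 is called A3' in [9]. The alternative offered there, boundedness of the $\epsilon$-diagonal subdifferential on bounded sets, also holds in all our counterexamples. Note that $\sum\alpha_k^2<\infty$ always, and that A3 implies $\sum\alpha_k=\infty$.

The next facts are essentially Proposition 3.3 and Theorem 3.5 of [9].

**Proposition 3.1.** *Put $\delta_k=2\alpha_k\epsilon_k+\beta_k^2+2\xi_k$, a summable sequence. For every $y\in C$,*

$$\|x^{k+1}-y\|^2-\|x^k-y\|^2\le2\alpha_k\langle g^k,y-x^k\rangle+\beta_k^2+2\xi_k\le2\alpha_kf(x^k,y)+\delta_k. \tag{8}$$

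*Under A1 and A2, $\|x^k-x^*\|$ converges for each $x^*\in S(f,C)$. In particular, $\{x^k\}$ is bounded, and it converges if one of its cluster points is a solution.*

**Proof.** With $d=x^{k+1}-x^k$, Step 2 bounds the left side of (8) by

$$2\alpha_k\langle g^k,y-x^k\rangle-2\alpha_k\langle g^k,d\rangle-\|d\|^2+2\xi_k.$$

The two middle terms sum to at most $\alpha_k^2\|g^k\|^2\le\beta_k^2$. Step 1 gives the second inequality. Under A2, the sequence $\|x^k-x^*\|^2+\sum_{j\ge k}\delta_j$ is nonincreasing. □

The proof of Theorem 3.8 in [9] finds a cluster point with $f(\bar x,x^*)=0$, which is equation (32) there, and then invokes A4. The second premise of A4, $f(x^*,\bar x)=0$, is not verified. It follows from pseudomonotonicity, as in [12], but it does not follow from A2.

### 3.2 Counterexamples

Throughout this subsection $Q=0$, so Step 1 forces $g^k=F(x^k)$.

**Lemma 3.2.** *Let $C$ be compact with $0\in C$, and suppose that*

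(a) *$\langle F(0),x\rangle>0$ for all $x\in C\setminus\{0\}$;*

(b) *$\langle F(x),x\rangle\ge0$ for all $x\in C$;*

(c) *no $x\ne0$ with $\langle F(x),x\rangle=0$ is a solution.*

*Then $S(f,C)=\{0\}$ and A1–A5 hold.*

**Proof.** By (a), the origin is a solution. Any solution $x$ has $\langle F(x),x\rangle\le0$, so $x=0$ by (b) and (c). Now (b) is A2, and (a) implies A4. Assumptions A3 and A5 follow from the continuity of $F$. □

**Example 3.3.** Let

$$C=\{(u,t)\in\mathbb{R}^2\times\mathbb{R}:\|u\|\le t\le1\},\qquad F(u,t)=(Ju-u,\ 1).$$

We have $\langle F(0),x\rangle=t$ and $\langle F(x),x\rangle=t-\|u\|^2\ge0$. The latter vanishes only at the origin and on the circle $\Gamma=\{\|u\|=t=1\}$. On $\Gamma$, the operator has the nonzero tangential component $(Ju,0)$, so $\Gamma$ contains no solution. By Lemma 3.2, A1–A5 hold and the origin is the only solution.

For $x=(u,1)\in\Gamma$ and $\alpha>0$,

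$$x-\alpha F(x)=\big((1+\alpha)u-\alpha Ju,\ 1-\alpha\big)=(\ell p,\ 1-\alpha),$$

with $\|p\|=1$ and $\ell\ge1+\alpha$. Its projection onto $C$ is $(p,1)$, because every $(u',t')\in C$ satisfies

$$(\ell-1)(\langle p,u'\rangle-1)+\alpha(1-t')\le(\alpha-\ell+1)(1-t')\le0.$$

So the exact method started on $\Gamma$ stays on $\Gamma$ and turns through the angles $\arctan(\alpha_k/(1+\alpha_k))$. These tend to zero and have infinite sum. For all parameters satisfying (7), the set of cluster points is therefore the whole circle $\Gamma$. No averaging of the iterates helps, since they all lie in the plane $t=1$.

In this example the starting point is special and the motion is a rotation. The next theorem removes both features.

**Theorem 3.4.** *Let $\Sigma$ be a closed submanifold of the unit sphere of $\mathbb{R}^m$. Let $A$ be skew-symmetric, and suppose that the field $V$ in (3) has no zeros. Choose $\eta>0$ with $8\kappa\eta\|A\|\le1$, and define*

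$$C=\{(u,t,w):(u,t)\in D,\ 2t\le w\le5\},\qquad F(u,t,w)=(\eta Au-u,\ 2t-1,\ 1-t).$$

*Then $S(f,C)=\{0\}$ and A1–A5 hold.*

*For all $\{\beta_k\},\{\rho_k\}$ satisfying (7), there is a nonempty relatively open set $U\subset C$ with the following property. If $x^0\in U$, the exact method generates points $x^k=(t_kp^k,t_k,w_k)$, $k\ge1$, where $p^k\in\Sigma$, $t_k\to1$, $\{w_k\}$ converges, and*

$$p^{k+1}=p^k+s_kV(p^k)+O(s_k^2),\qquad s_k=\frac{\eta\alpha_k}{1+\alpha_k}. \tag{9}$$

*In particular, no cluster point is a solution.*

**Proof.** We have $\langle F(0),x\rangle=w-t>0$ on $C\setminus\{0\}$, and

$$\langle F(x),x\rangle=(t^2-\|u\|^2)+(1-t)(w-t)\ge0.$$

For $x\ne0$, equality requires $t=1$ and $u\in\Sigma$. Such a point is not a solution, since $\Sigma\times\{1\}\times\{w\}\subset C$ and

$$\langle F(x),(V(u),0,0)\rangle=-\eta\|V(u)\|^2<0.$$

Lemma 3.2 gives the first assertion.

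Consider a step of size $\alpha>0$ from $x=(tp,t,w)$, with $p\in\Sigma$ and $\frac12\le t\le1$. Then $x-\alpha F(x)=(y,a,w-\alpha(1-t))$, where

$$y=t\big((1+\alpha)p-\alpha\eta Ap\big),\qquad a=t-\alpha(2t-1).$$

In the notation of Lemma 2.2, $\ell\ge\langle y,p\rangle=t(1+\alpha)$. Hence

$$2\kappa\sqrt{\|y\|^2-\ell^2}\le2\kappa t\alpha\eta\|A\|\le\frac{t\alpha}4,\qquad \ell-\theta\ge\frac{\ell-a}2\ge\frac{\alpha(3t-1)}2\ge\frac{t\alpha}2.$$

Also $\theta\ge\min\{1,\,t+\alpha(1-t)/2\}$, which gives

$$0\le\alpha(1-t)\le\max\{2,\alpha\}\,(\theta-t). \tag{10}$$

So (5) holds. The projection of $x-\alpha F(x)$ onto $D\times\mathbb{R}$ is thus $(\theta p^+,\theta,w-\alpha(1-t))$, where $p^+$ maximizes $\langle y,\cdot\rangle$ on $\Sigma$. If its last coordinate is in $[2,5]$, this point belongs to $C$ and is also the projection onto $C$.

Put $\bar\alpha=\max\{2,\sup_k\beta_k/\rho_k\}<\infty$, and fix $p\in\Sigma$. The first step from $(p,1,4)$ gives $t_1=1$ and $w_1=4$. The quantities $\alpha_0,y,\ell,\theta$ depend continuously on $x^0$, and the inequalities (5) are strict. Hence, for all $x^0$ in a neighbourhood $U$ of $(p,1,4)$ in $C$,

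$$x^1=(t_1p^1,t_1,w_1),\qquad p^1\in\Sigma,\qquad\bar\alpha(1-t_1)\le1,\qquad3\le w_1\le5.$$

In particular $t_1\ge\frac12$. By induction and (10), all later iterates have the same form, $\{t_k\}$ is nondecreasing, and

$$5\ge w_{k+1}=w_k-\alpha_k(1-t_k)\ge w_1-\bar\alpha(t_{k+1}-t_1)\ge2.$$

Thus $\{w_k\}$ converges and $\sum\alpha_k(1-t_k)<\infty$, so $t_k\to1$.

Finally, since $\Sigma$ lies on a sphere, $p^{k+1}$ is the point of $\Sigma$ nearest to $p^k-s_kAp^k$. The nearest point map is smooth near $\Sigma$, with derivative $P_{T_p\Sigma}$ at $p\in\Sigma$. Now (9) follows from (3). □

Taking the unit circle for $\Sigma$ and $A=J$ gives an affine problem in $\mathbb{R}^4$ on which the method fails from an open set of starting points. More generally, we have the following.

**Corollary 3.5.** *Every smooth vector field without zeros on a closed manifold $\Sigma$ occurs as the field $V$ in Theorem 3.4. If all its forward orbits are dense, then for $x^0\in U$ the cluster points of $\{x^k\}$ form a manifold diffeomorphic to $\Sigma$.*

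**Proof.** The first assertion is Lemma 2.1. Relation (9) is an Euler scheme with $\sum s_k=\infty$ and $\sum s_k^2<\infty$. By Gronwall's inequality, on any time interval of fixed length it follows the orbit of $p^k$ with an error that tends to zero as $k\to\infty$. So the set of cluster points of $\{p^k\}$, which is nonempty and closed, contains the forward orbit of each of its points. If these orbits are dense, it equals $\Sigma$. □

For instance, the horocycle flow on the unit tangent bundle of a closed hyperbolic surface is minimal [5], so this 3-manifold occurs as the set of cluster points.

These feasible sets are not polyhedral. On a polytope, an operator of degree two suffices.

**Example 3.6.** For $x=(u,z,t)\in\mathbb{R}^2\times\mathbb{R}\times\mathbb{R}$, let

$$C=\{\|u\|_\infty\le2t,\ |z|\le t/2,\ t\le1\},\qquad F(x)=(Ju+zu,\ 1-\|u\|^2+4z,\ 1-t-z).$$

Then $\langle F(0),x\rangle=z+t>0$ on $C\setminus\{0\}$, and

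$$\langle F(x),x\rangle=4z^2+(1-t)(t+z)\ge0.$$

For $x\ne0$, equality requires $z=0$ and $t=1$. There $z$ can move in both directions, so a solution would have $\|u\|=1$. But then $u$ can move in every direction, while the $u$-component of $F$ is $Ju\ne0$. So Lemma 3.2 applies.

Assume $\sum(\beta_k/\rho_k)^2\le1/16$. For other parameters, the same argument applies after multiplying $F$ by a small positive constant. Start the exact method at $(u^0,0,1)$ with $\|u^0\|=1$, and put $r_k=\|u^k\|^2-1$. We claim that

$$t_k=1,\qquad0\le z_k\le r_k\le\prod_{j<k}(1+\alpha_j^2)-1<\tfrac12. \tag{11}$$

Suppose this holds at step $k$, and drop the index. We have $\alpha\le1/4$. The point $x-\alpha F(x)$ has last coordinate $1+\alpha z\ge1$, and its other coordinates satisfy

$$z^+=(1-4\alpha)z+\alpha r\ge0,\qquad1+r^+=(1+r)\big((1-\alpha z)^2+\alpha^2\big).$$

Thus $1+r^+\le(1+r)(1+\alpha^2)$ and $r^+\ge r-3\alpha z$. It follows that $r^+-z^+\ge(1-\alpha)(r-z)\ge0$. The projection onto the halfspace $t\le1$ therefore lies in $C$ and is the next iterate. This proves (11). Consequently, all iterates are at distance at least $\sqrt2$ from the only solution.

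## 4 Convergence analysis

In this section $f$ has the form (2), and A1 and A2 hold. Fix $x^*\in S(f,C)$ and put

$$h(x)=\langle F(x),x-x^*\rangle.$$

By A2, $h\ge0$ on $C$.

Let $\{x^k\}$ be a sequence generated by IPSM, possibly inexact, that satisfies A3, say $\|g^k\|\le L$. Since Step 1 implies $\|g^k-F(x^k)\|^2\le4\|Q\|\epsilon_k$, assumption A3 is automatic if $Q=0$ or $\{\epsilon_k\}$ is bounded. Let $\Omega$ be the compact set of cluster points.

We denote by $\mathcal X$ the set of $2L$-Lipschitz curves $x:\mathbb{R}\to\Omega$ such that

$$\|x(\tau')-y\|^2-\|x(\tau)-y\|^2\le2\int_\tau^{\tau'}f(x(s),y)\,ds\qquad\forall\,y\in C,\ \tau\le\tau'. \tag{12}$$

It is compact under locally uniform convergence and invariant under time shifts. The first lemma is a standard compactness argument (compare [2]).

**Lemma 4.1.** *The set $\mathcal X$ is nonempty. Each $x\in\mathcal X$ satisfies $h(x(\tau))=0$ for all $\tau$, and*

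$$-\dot x-F(x)\in N_C(x)\quad\text{a.e.} \tag{13}$$

**Proof.** Put $\tau_k=\sum_{j<k}\alpha_j$ and $e_k=\sum_{j\ge k}\delta_j$. For $l>k$, let $d=\max_{k\le j\le l}\|x^j-x^k\|$. Summing the first inequality of (8) with $y=x^k$ gives $d^2\le2L(\tau_l-\tau_k)d+e_k$. Hence

$$d\le2L(\tau_l-\tau_k)+\sqrt{e_k}.$$

Consider the step function equal to $x^k$ on $[\tau_k,\tau_{k+1})$. Since $\tau_k\to\infty$ and $\alpha_k,e_k\to0$, the Arzelà–Ascoli argument gives a sequence of its translates, by times tending to infinity, that converges locally uniformly to a $2L$-Lipschitz curve in $\Omega$. Summing (8) and passing to the limit gives (12).

Now let $x\in\mathcal X$. At each point of differentiability, (12) gives $\langle\dot x,x-y\rangle\le f(x,y)$ for all $y\in C$. Replace $y$ by $x+\theta(y-x)$, divide by $\theta$ and let $\theta\downarrow0$. This proves (13).

By Proposition 3.1, $\|x(\tau)-x^*\|$ is constant. So (13) yields $0=\langle\dot x,x-x^*\rangle\le-h(x)\le0$ almost everywhere, and $h(x)=0$ everywhere by continuity. □

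This already shows that the dimension in Example 3.3 cannot be lowered.

**Proposition 4.2.** *If $n\le2$, $Q=0$ and A4 also holds, then $\{x^k\}$ converges to a solution.*

**Proof.** Suppose that $\Omega$ contains no solution, and take $x\in\mathcal X$. Each point of $\Omega$ has a neighbourhood on which some $f(\cdot,y)$, $y\in C$, is bounded above by a negative constant. By (12), $x$ is locally injective and has no limit as $\tau\to\infty$.

The curve lies on a sphere centred at $x^*$. Hence $n=2$, and its angular coordinate is strictly monotone and unbounded. Thus $C$ contains a whole circle around $x^*$, which forces $F(x^*)=0$. Now $f(x^*,x(0))=0$ and $f(x(0),x^*)=-h(x(0))=0$. By A4, $x(0)$ is a solution, a contradiction. Proposition 3.1 completes the proof. □

From now on, **$C$ is a polyhedron and $F(x)=Mx+q$**. No monotonicity is required of $M$.

**Definition 4.3.** A *rotating disc* is a two-dimensional disc $\Delta\subset C$, with centre $c$, such that

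$$B(y-c)-F(y)\in N_C(y)\qquad\forall\,y\in\Delta$$

for some nonzero skew-symmetric map $B$ of the plane spanned by $\Delta-c$.

For a face $\Phi$ of $C$, let $\Pi_\Phi$ be the orthogonal projection onto the linear space parallel to $\Phi$. Let $Z_\Phi$ be the set of critical points of the quadratic function $h$ restricted to $\operatorname{aff}\Phi$. When nonempty, it is an affine space parallel to

$$L_\Phi=\{z:\ \Pi_\Phi z=z,\ \ \Pi_\Phi(M+M^T)z=0\}.$$

Observe that

$$\langle Mz,z\rangle=0\qquad\forall\,z\in L_\Phi. \tag{14}$$

For $x\in\mathcal X$, the finitely many sets $T_\Phi=\{\tau:x(\tau)\in\operatorname{ri}\Phi\}$ partition $\mathbb{R}$.

**Lemma 4.4.** *Let $x\in\mathcal X$ have locally integrable weak derivatives up to order $j\ge1$. Then, almost everywhere on $T_\Phi$,*

$$x\in Z_\Phi,\qquad\dot x=-\Pi_\Phi F(x), \tag{15}$$

$$x^{(i)}\in L_\Phi\quad(1\le i\le j),\qquad x^{(i)}=-\Pi_\Phi Mx^{(i-1)}\quad(2\le i\le j). \tag{16}$$

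**Proof.** For $\tau\in T_\Phi$, the point $x(\tau)$ minimizes $h$ on $\Phi$ by Lemma 4.1, and it lies in $\operatorname{ri}\Phi$. So it belongs to $Z_\Phi$.

If an absolutely continuous function vanishes almost everywhere on a measurable set, so does its derivative. Applying this repeatedly to the component of $x$ orthogonal to $L_\Phi$, which is constant on $T_\Phi$, gives $x^{(i)}\in L_\Phi$.

On $\operatorname{ri}\Phi$ the normal cone is orthogonal to $\Phi$. Applying $\Pi_\Phi$ to (13) therefore gives $\dot x=-\Pi_\Phi F(x)$. Differentiating this identity on $T_\Phi$ in the same way proves the rest. □

A trajectory may lose smoothness when it changes faces, and the changes might accumulate. The next lemma produces one smooth trajectory without examining these changes.

**Lemma 4.5.** *The set $\mathcal X$ contains a real analytic curve.*

**Proof.** By the Krylov–Bogolyubov theorem, $\mathcal X$ carries a shift-invariant probability measure $\mu$. The shifts induce a strongly continuous unitary group $\{U_s\}$ on $L^2(\mu;\mathbb{C}^n)$. We write $(\cdot,\cdot)$ for the inner product of this space, linear in the first argument. By Stone's theorem,

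$$U_s=\int e^{is\omega}\,dE(\omega),\qquad\text{with generator}\quad\mathcal D=\int i\omega\,dE(\omega).$$

Let $X$ be the function $x\mapsto x(0)$, and put $\sigma(\cdot)=\|E(\cdot)X\|^2$. Since $\|U_sX-X\|\le2L|s|$, Fatou's lemma shows that $\sigma$ has finite second moment. The matrix $M$ commutes with $U_s$, and hence with $E$. So the complex measure

$$(E(\cdot)X,MX)=(E(\cdot)X,ME(\cdot)X)$$

has a density $b_1+ib_2$ with respect to $\sigma$, of modulus at most $\|M\|$.

If $\int\omega^{2j}d\sigma<\infty$, then $X$ is in the domain of $\mathcal D^j$. Apply the identity $U_\tau Y-Y=\int_0^\tau U_s\mathcal DY\,ds$ to $Y=X,\dots,\mathcal D^{j-1}X$, and use Fubini's theorem. This shows that $\mu$-almost every curve has locally square integrable weak derivatives up to order $j$, given by

$$x^{(l)}(\tau)=(U_\tau\mathcal D^lX)(x).$$

By invariance of $\mu$, any relation among these derivatives that holds at almost all times holds $\mu$-almost everywhere for $X,\dots,\mathcal D^jX$.

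In particular, (14) and (16) give

$$\int\omega^{2j}b_1\,d\sigma=\operatorname{Re}\,(\mathcal D^jX,M\mathcal D^jX)=0.$$

This is condition (ii) of Lemma 2.3.

Next, $U_sX$ takes values in $C$, and $(U_sX-X,q)=0$ by invariance. Hence (13) gives

$$0\le(U_sX-X,\mathcal DX+MX)=\operatorname{Re}\int(e^{is\omega}-1)(-i\omega+b_1+ib_2)\,d\sigma.$$

This is condition (i). So all moments of $\sigma$ are finite, and $\mu$-almost every curve is $C^\infty$.

For such a curve, (16) gives $\|x^{(j)}\|\le2L\|M\|^{j-1}$ almost everywhere, and hence everywhere. The curve is therefore real analytic. □

**Theorem 4.6.** *Let $C$ be a polyhedron, and let $f$ have the form (2) with $F$ affine. Assume A1 and A2. Then the following are equivalent:*

(i) *every sequence generated by IPSM that satisfies A3 converges to a solution;*

(ii) *there is no rotating disc.*

*Moreover, A4 implies (ii).*

**Proof.** (ii) ⇒ (i). Take an analytic curve $x\in\mathcal X$, and a face $\Phi$ such that $T_\Phi$ has positive measure. By analyticity, (15) holds for all $\tau$. In particular, $x(\tau)\in C\cap\operatorname{aff}\Phi=\Phi$.

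Let $c$ be a cluster point of the averages $\frac1T\int_0^Tx(\tau)\,d\tau$ as $T\to\infty$. Then $c\in Z_\Phi$. Since $x$ is bounded and $F$ is affine, averaging (15) gives $\Pi_\Phi F(c)=0$. Both $x-c$ and $\dot x$ lie in $L_\Phi$, so

$$\dot x=-B(x-c),\qquad B=P_{L_\Phi}MP_{L_\Phi}.$$

By (14), $B$ is skew-symmetric.

By (13) and continuity, $B(x-c)-F(x)\in N_C(x)$ at all times. By (15), this vector is orthogonal to $\Phi$, so it lies in the convex cone $\bigcap_{y\in\Phi}N_C(y)$. Let $K\subseteq\Phi$ be the convex hull of the curve. Since $F$ is affine, it follows that

$$B(y-c)-F(y)\in N_C(y)\qquad\forall\,y\in K. \tag{17}$$

Suppose that $x$ is not constant. The function $x-c$ is a finite trigonometric sum with mean zero. A nonnegative trigonometric sum with mean zero vanishes identically, so a separation argument gives $c\in\operatorname{ri}K$. The space spanned by $K-c$ is invariant under $B$, and $B$ does not vanish on it. It therefore contains an invariant plane on which $B\ne0$. By (17), a small disc centred at $c$ and parallel to this plane is a rotating disc, contrary to (ii).

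Hence $x$ is constant. By (13), its value is a solution, and it belongs to $\Omega$. Proposition 3.1 gives (i).

(i) ⇒ (ii). Let $\Delta$ be a rotating disc. A normal vector to $C$ at a point of $\operatorname{ri}\Delta$ is orthogonal to $\Delta$, and so is normal at every point of $\Delta$. Thus, on $\operatorname{ri}\Delta$, the component of $F(y)$ parallel to $\Delta$ is $B(y-c)$. The centre $c$ is a solution, and no other point of $\operatorname{ri}\Delta$ is.

It also follows that an exact step from $y\in\operatorname{ri}\Delta$ leads to $y^+=y-\alpha B(y-c)$, provided this point is in $\Delta$. Here

$$\|y^+-c\|^2=(1+\alpha^2\|B\|^2)\,\|y-c\|^2.$$

We have $\alpha_k\le\beta_k/\rho$ and $\prod(1+\beta_k^2\|B\|^2/\rho^2)<\infty$. So the exact method started in $\Delta\setminus\{c\}$, close enough to $c$, stays in a compact annulus in $\operatorname{ri}\Delta\setminus\{c\}$. This contradicts (i).

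Finally, let $\Delta$ be a rotating disc and $y\in\operatorname{ri}\Delta\setminus\{c\}$. Then $\langle F(y),y-c\rangle=\langle F(c),y-c\rangle=0$, so

$$f(y,c)=f(c,y)=\langle Q(y-c),y-c\rangle\ge0.$$

By A2 this common value is zero. Since $y$ is not a solution, A4 fails. □

## 5 Concluding remarks

Assumptions A1–A5 guarantee convergence of IPSM for affine operators on polyhedra. The guarantee is lost if one admits a single second-order cone constraint, or an operator of degree two. The obstruction belongs to the method: the linesearch projection method of [10] converges for variational inequalities with continuous operators under A1 and A2, and so solves all our examples.

For general bifunctions, the proof in [9] is valid if pseudomonotonicity is added, or if A4 is strengthened by deleting the premise $f(x^*,\bar x)=0$. We have not characterized all the convex sets on which A1–A5 suffice for affine operators, and our proof of Theorem 4.6 gives no rate of convergence.
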